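# Variance estimation without replicates: the minimax exponent in the normal quadratic variance–mean model

Claude

*Autonomous unpublished manuscript*

**Summary.** Methods for estimating a quadratic variance–mean function from microarray data rely on replicated measurements, because the means are unobserved. We determine what is possible with one measurement per gene when the errors are normal and both variance coefficients are positive. If the means may have either sign, the coefficients are not identified. If the means are known to be non-negative, and their distribution is non-degenerate with bounded support, the coefficients are identified. For non-negative means whose density is supported on a compact interval and bounded away from 0 there, no non-zero square integrable unbiased estimating function exists. Nevertheless the local minimax rate is $n^{-\kappa+o(1)}$, where $\kappa\in(0,\frac12)$ is an explicit ratio of elliptic integrals. The lower bound holds even if the interval is known. The exponent is attained, without knowledge of the interval, by non-parametric maximum likelihood with the coefficients confined to a compact set.

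*Keywords*: Harmonic measure; Heteroscedasticity; Measurement error; Minimax rate; Semiparametric mixture; Variance function estimation

## 1. Introduction

The variability of a microarray measurement grows with the expression level. A standard description is the quadratic model of Rocke and Durbin (2001), in which a gene with mean $x$ has variance $\alpha+\beta x^2$. Fitting it is difficult because each gene brings its own unknown mean.

Wang *et al.* (2009) treated this as a measurement error problem with many genes and a fixed number $m$ of replicates. Their permutation simulation–extrapolation estimator needs $m\ge3$. Their moment-based and semiparametric estimators are available for $m=2$, and the latter is root-$n$ consistent under regularity conditions. Carroll and Wang (2008), Fan *et al.* (2010) and Mandel *et al.* (2013) studied related problems, again with replicates. This leaves the case $m=1$, where there is no sample variance and only the marginal distribution of the measurements can be used.

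For unreplicated data, most is known about a constant normal error variance. It can be identified through restrictions on the latent distribution (Schwarz and Van Bellegem, 2010), but the rates are typically logarithmic (Matias, 2002; Butucea and Matias, 2005). Nguyen *et al.* (2026) showed that an isolated latent atom improves the optimal rate to the order $\exp(-c\log n/\log\log n)$, which is still slower than every power of $n$. When the variance is proportional to the mean, an exact symmetry gives a root-$n$ estimator (Belomestny and Panov, 2018). Identifiability of general normal location–scale mixtures was studied by Nguyen and Nguyen (2026). We know of no previous rate, upper or lower, for the unreplicated quadratic model.

We obtain three results for normal errors, $\alpha,\beta>0$ and bounded non-negative means.

- (a) The coefficients are identified if the means are not all equal. However, if the distribution of the means has infinite support, the space of estimating functions that underlies the semiparametric method of Wang *et al.* (2009) is $\{0\}$.
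- (b) If the means have a density that is bounded away from 0 on its supporting interval, no estimator has a locally uniform rate $n^{-c}$ with $c>\kappa$. The exponent $\kappa<\frac12$ depends on the coefficients and the interval.
- (c) Under the same condition, the estimator of Kiefer and Wolfowitz (1956), over a compact set of coefficients, attains every exponent $c<\kappa$.

Thus two replicates cannot be reduced to one without a polynomial loss, and we identify the exponent of that loss exactly.

Section 2 gives the model and Section 3 treats identifiability. Section 4 presents the exponent and the lower bound, and Section 5 the matching upper bound. Section 6 discusses limitations. The proofs are in Appendix A.

## 2. The model

We observe independent variables

$$Y_i=X_i+g^{1/2}(X_i;\theta)\,\varepsilon_i,\qquad g(x;\theta)=\alpha+\beta x^2,\qquad i=1,\dots,n, \tag{1}$$

where $\theta=(\alpha,\beta)\in(0,\infty)^2$. The unobserved mean $X_i$ has an unknown distribution $\eta$, and $\varepsilon_i$ is standard normal and independent of $X_i$. With $\phi_t$ denoting the $N(0,t)$ density, $Y_i$ has density

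$$p_{\theta,\eta}(y)=\int\phi_{g(x;\theta)}(y-x)\,\eta(dx).$$

We use the same notation when $\eta$ is a finite signed measure.

Let $\mathcal M$ be the set of probability measures on $[0,\infty)$. For $0\le a<b<\infty$, let $\mathcal M[a,b]$ be the set of those on $[a,b]$, with the weak topology. Let $\Theta$ be a compact rectangle in $(0,\infty)^2$. The Hellinger distance is defined by $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$.

## 3. Identifiability and estimating functions

The basic device is to write one normal distribution as a mixture of others. Fix $\theta$ and a point $(x,t)$ with $t\ge g(x;\theta)$. Start a Brownian motion $W$ at $x$ and stop it at

$$\tau=\inf\{s\ge0:\ t-s\le g(W_s;\theta)\}. \tag{2}$$

Let $Q_\theta(x,t;\cdot)$ be the law of $W_\tau$. The time that remains until $t$ is exactly $g(W_\tau;\theta)$. Hence $N(x,t)$ has the form (1), with latent distribution $Q_\theta(x,t;\cdot)$. We call this operation *sweeping onto* $\theta$. It is classical balayage for the heat equation, and expression (2) is a barrier stopping time of the kind used by Root (1969).

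Sweeping lowers the variance function without changing the distribution of the data. Its only trace is that some latent mass moves to the negative half-line.

**Theorem 1.** Let $\theta\in(0,\infty)^2$ and let $\eta\in\mathcal M$ have bounded support.

- (a) For every $\theta'\in(0,\alpha]\times(0,\beta]$ there is a compactly supported distribution $\eta'$ on $\mathbb R$ with $p_{\theta',\eta'}=p_{\theta,\eta}$.
- (b) Suppose that $\eta$ is not a point mass. If $\theta'\in(0,\infty)^2$, $\eta'\in\mathcal M$ and $p_{\theta',\eta'}=p_{\theta,\eta}$, then $(\theta',\eta')=(\theta,\eta)$.
- (c) Suppose that the support of $\eta$ is infinite. If $E\{\psi^2(Y)\}<\infty$ and $E\{\psi(Y)\mid X\}=0$ almost surely, then $\psi=0$ almost everywhere.

*Proof.* See Appendix A.3.

*Remark 1.* The locally efficient scores of Wang *et al.* (2009) are constructed to have conditional mean 0 given $X$. By part (c), when $m=1$ any such score with finite variance vanishes, whichever working model is used for $\eta$.

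## 4. The lower bound

### 4.1. The exponent

Fix $\theta$ and $0\le a<b$, and let $v=g(b;\theta)$ be the variance at the highest expression level. Define

$$w(z)=\frac{(\beta v)^{1/2}z}{\{v^2+\beta^2b^2(z^2-b^2)\}^{1/2}},\qquad q(z)=\frac{1+w(z)}{1-w(z)},$$

and write $q_a=q(a)$ and $q_b=q(b)$, so that $1\le q_a<q_b$. The exponent is

$$\kappa=\kappa(\theta,a,b)=\frac12\,\frac{\displaystyle\int_{1/q_b}^{q_a}\{(q_a^2-s^2)(q_b^2-s^2)\}^{-1/2}\,ds}{\displaystyle\int_{0}^{q_a}\{(q_a^2-s^2)(q_b^2-s^2)\}^{-1/2}\,ds}\ \in\ (0,\tfrac12). \tag{3}$$

This formula has a geometric meaning. The conditional expectation of any square integrable statistic, given $X=x$, extends holomorphically in $x$ to the Cassini oval

$$\Omega=\{z\in\mathbb C:\ |g(z;\theta)-v|<v\}.$$

Then $2\kappa$ is the harmonic measure of $\partial\Omega$ in $\Omega\setminus[a,b]$, evaluated at $-b$. The point $-b$ is the furthest that swept mass can travel under an infinitesimal change of $\theta$.

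When $a=0$, the exponent depends only on $\rho^2=w^2(b)=\beta b^2/(\alpha+\beta b^2)$, the multiplicative share of the largest variance. Table 1 gives some values.

**Table 1.** The exponent (3) when $a=0$

| $\rho^2$ | 0.01 | 0.1 | 0.5 | 0.9 |
|---|---|---|---|---|
| $\kappa$ | 0.24 | 0.34 | 0.45 | 0.49 |

*Remark 2.* The integrand in equation (3) is increasing, so $\kappa\ge\rho/(1+\rho)$ for every $a$. Hence $\kappa\to\frac12$ as $\alpha\to0$. This agrees with the constant coefficient of variation model with positive means, where $\mathrm{pr}(Y<0)=\mathrm{pr}(\varepsilon<-\beta^{-1/2})$ gives a root-$n$ estimator. As $\beta\to0$, the numerator stays bounded and the denominator diverges. Thus $\kappa\to0$, in line with the slow rates for constant variance.

### 4.2. The bound

**Theorem 2.** Let $\theta$ be an interior point of $\Theta$. Let $\eta\in\mathcal M[a,b]$ have a density that is bounded away from 0 on $[a,b]$. For every $c>\kappa(\theta,a,b)$ and every neighbourhood $\mathcal N$ of $(\theta,\eta)$ in $\Theta\times\mathcal M[a,b]$,

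$$\liminf_{n\to\infty}\ \inf_{\tilde\alpha}\ \sup_{(\theta',\eta')\in\mathcal N}\mathrm{pr}_{\theta',\eta'}\big(|\tilde\alpha-\alpha'|\ge n^{-c}\big)\ge\tfrac12,$$

where the infimum is over all estimators. The same holds for $\beta$. Each bound remains valid when the other coefficient is known.

*Proof.* See Appendix A.4.

## 5. The maximum likelihood estimator

Let $(\hat\theta,\hat\eta)$ be any measurable maximizer of $\prod_{i=1}^np_{\theta,\eta}(Y_i)$ over $\Theta\times\mathcal M$. This uses no information about the means except that they are non-negative. A maximizer exists: the likelihood is continuous on the product of $\Theta$ and the vaguely compact set of subprobability measures, and a maximizing measure must have mass 1.

**Theorem 3.** Let $\theta\in\Theta$ and $\eta\in\mathcal M[a,b]$, and suppose that $\eta\{(b-s,b)\}>0$ for all $s>0$. For every $c<\kappa(\theta,a,b)$ there is a neighbourhood $\mathcal N$ of $(\theta,\eta)$ in $\Theta\times\mathcal M[a,b]$ such that

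$$\sup_{(\theta',\eta')\in\mathcal N}\mathrm{pr}_{\theta',\eta'}\big(|\hat\theta-\theta'|>n^{-c}\big)\to0 .$$

*Proof.* See Appendix A.6.

Under the conditions of theorem 2, both theorems apply, and the local minimax exponent is exactly $\kappa$.

The density of $Y$ can be estimated at nearly the root-$n$ rate by standard arguments. The substance of theorem 3 is therefore the following inequality.

**Proposition 1.** Under the conditions of theorem 3, let $0<\gamma<2\kappa$. There are a neighbourhood $\mathcal N$ of $(\theta,\eta)$ in $\Theta\times\mathcal M[a,b]$ and an $H_0>0$ such that

$$|\theta_1-\theta_2|\le H^\gamma(p_{\theta_1,\eta_1},p_{\theta_2,\eta_2})$$

whenever $(\theta_1,\eta_1)\in\mathcal N$, $(\theta_2,\eta_2)\in\Theta\times\mathcal M$ and the Hellinger distance is at most $H_0$.

*Proof.* See Appendix A.5.

The proof sweeps both mixtures onto a common variance function. Near $-b$ the two swept measures differ by an amount of exact order $|\theta_1-\theta_2|$. This difference is detected by a holomorphic function that is large near $-b$ and small on $[a,b]$.

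## 6. Discussion

In the normal quadratic model, non-negativity of the expression levels is a partial substitute for replication. Under the conditions of theorem 2 it yields identification and a polynomial rate, but it cannot yield the root-$n$ rate that a second replicate provides.

We have determined the exponent only, and not the factor $n^{o(1)}$. The results are asymptotic, and the constants may be poor when $\beta$ is small, since little mass is then swept to the negative half-line. The upper bound uses exact normality, including in the tails, so it is not a reason to abandon replication in practice. The lower bound automatically holds in any larger model that contains normal errors. We have not treated true latent distributions with unbounded support.

## Appendix A: Theoretical results

The letters $C$ and $c_0$ denote positive constants that may change from line to line. We write

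$$u_\psi(x,t)=\int\psi(y)\phi_t(y-x)\,dy,\qquad T_\theta\psi(x)=u_\psi\{x,g(x;\theta)\}.$$

The operator $T_\theta$ maps $y^j$ to a polynomial of degree $j$ with positive leading coefficient. It is therefore a bijection on polynomials. In particular, for fixed $\theta$, a compactly supported $\eta$ on $\mathbb R$ is determined by $p_{\theta,\eta}$, through its moments.

### A.1. Sweeping

**Lemma 1.** For $t\ge g(x;\theta)$, the law $Q=Q_\theta(x,t;\cdot)$ satisfies $p_{\theta,Q}=\phi_t(\cdot-x)$. It is supported on $\{x':g(x';\theta)\le t\}$, and has mean $x$ and variance $\{t-g(x;\theta)\}/(1+\beta)$. If $t>g(x;\theta)$, it gives positive mass to $(-\infty,0)$.

*Proof.* We have $\tau\le t-\alpha$ and $t-\tau=g(W_\tau;\theta)$. This gives the support, and the strong Markov property gives the mixture identity. Optional stopping gives $E(W_\tau)=x$ and $\mathrm{var}(W_\tau)=E(\tau)$. The variance now follows from $t-E(\tau)=\alpha+\beta\{x^2+E(\tau)\}$.

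For the last assertion, join $(x,t)$ by a straight segment to a point $(-y,g(y;\theta))$ with $y>0$ and $g(y;\theta)<t$, and prolong it slightly. By strict convexity it crosses the parabola only at that point. The path $(W_s,t-s)$ stays in any given tube around the segment with positive probability. ∎

The next lemma describes the negative mass to first order. Its proof uses the logarithmic time change for square root boundaries (Breiman, 1967) and the factorization of hitting time transforms (Kent, 1980).

**Lemma 2.** For each $\theta$ there is a continuous function $K$ on $[0,\infty)\times(0,\infty)$, with $K(x,y)>0$ for $x>y$ and $K(x,y)=0$ for $x\le y$, that has the following property. Let $b_1<\infty$ and let $E\subset(0,\infty)$ be a compact interval. As $\tilde\theta\to\theta$ and $d\downarrow0$, the measure $Q_{\tilde\theta}\{x,g(x;\tilde\theta)+d;\cdot\}$ has density $d\{K(x,y)+o(1)\}$ at $-y$, uniformly in $x\in[0,b_1]$ and $y\in E$.

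*Proof.* We drop the tilde; all bounds below are locally uniform in $\beta$. Put $x_d=(x^2+d/\beta)^{1/2}$. The measure is supported on $[-x_d,x_d]$, so we need only consider $x\ge\frac12\min E$.

Set $s=\beta x_d^2(1-e^{-r})$ and $\xi_r=e^{r/2}W_s/x_d$. Then $\xi$ is a diffusion started at $\xi_0=x/x_d$, with generator

$$\mathcal A=\tfrac12\beta\,\partial_\xi^2+\tfrac12\xi\,\partial_\xi .$$

If $\sigma$ is its exit time from $(-1,1)$, then $W_\tau=\xi_\sigma x_de^{-\sigma/2}$.

Let $\chi(\xi,\lambda)$ solve $\mathcal A\chi=\lambda\chi$ with $\chi(1,\lambda)=0$ and $\partial_\xi\chi(1,\lambda)=-1$. Gronwall's inequality, applied to $(1+|\lambda|)^{1/2}|\chi|+|\partial_\xi\chi|$, gives

$$|\chi(\xi,\lambda)|\le C(1-\xi)\exp\{C(1-\xi)(1+|\lambda|)^{1/2}\}. \tag{4}$$

Thus $\chi(-1,\cdot)$ is entire of order at most $\frac12$. By Sturm–Liouville theory its zeros are simple and equal to $-\lambda_j$, where the $\lambda_j$ are the Dirichlet eigenvalues of $-\mathcal A$. Conjugation by $\exp(-\xi^2/4\beta)$ turns $-\mathcal A$ into $-\frac12\beta\partial_\xi^2+\frac14+\xi^2/8\beta$. Hence $\lambda_j>0$ and $\lambda_j=\beta\pi^2j^2/8+O(1)$. Hadamard's factorization theorem gives

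$$\chi(-1,\lambda)=\chi(-1,0)\prod_{j\ge1}(1+\lambda/\lambda_j),\qquad \chi(-1,0)=\int_{-1}^1e^{(1-\xi^2)/2\beta}d\xi. \tag{5}$$

For imaginary $\lambda$, every factor has modulus at least 1, and those with $\lambda_j\le|\lambda|$ have modulus at least $\sqrt2$. Therefore $|\chi(-1,\lambda)|\ge c_0\exp(c_0|\lambda|^{1/2})$ on the imaginary axis.

For such $\lambda$, optional stopping of $e^{-\lambda r}\chi(\xi_r,\lambda)$ gives

$$\frac{E(e^{-\lambda\sigma};\,\xi_\sigma=-1)}{1-\xi_0}=\frac{\chi(\xi_0,\lambda)}{(1-\xi_0)\chi(-1,\lambda)}.$$

As $\xi_0\to1$ and the parameter converges, the right-hand side tends to $1/\chi(-1,\lambda)$. By inequality (4) it is dominated by $C\exp(-c_0|\lambda|^{1/2})$. By Fourier inversion, $\sigma$ has on $\{\xi_\sigma=-1\}$ a subdensity $(1-\xi_0)\{\Gamma(r)+o(1)\}$, uniformly in $r\in\mathbb R$, where $\Gamma$ is uniformly continuous.

By equation (5), $\Gamma$ is a positive multiple of the density of a sum of independent exponential variables with rates $\lambda_j$. It vanishes for $r\le0$. It is positive for $r>0$, because the first summand has a positive density and the sum of the others is below $r$ with positive probability.

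Finally, $1-\xi_0=d\{1+o(1)\}/(2\beta x^2)$. The change of variable $y=x_de^{-r/2}$ proves the lemma with

$$K(x,y)=\frac{\Gamma\{2\log(x/y)\}}{\beta x^2y},\qquad K(0,y)=0. \qquad ∎$$

### A.2. Holomorphic extension and harmonic measure

For $V\ge\alpha$ and $r>1$, let $D(\theta,V,r)=\{z\in\mathbb C:|g(z;\theta)-V|\le rV\}$.

**Lemma 3.**

- (a) Let $b>0$ be the largest support point of $\eta\in\mathcal M$, and let $\|\psi\|^2=\int\psi^2p_{\theta,\eta}<\infty$. Then $u_\psi$ is holomorphic on $\mathbb C\times\{|t-v|<v\}$. In particular $T_\theta\psi$ is holomorphic on $\Omega$. On each compact subset of $\Omega$ it is bounded by $C\|\psi\|$.
- (b) If $\psi$ is a polynomial, then for real $y$

$$|\psi(y)|\le Ce^{y^2/4V}\max_{D(\theta,V,r)}|T_\theta\psi|,$$

where $C$ depends only on $V$, $r$ and the compact set $\Theta$ containing $\theta$.

*Proof.* For every $v_1<v$ we have $p_{\theta,\eta}(y)\ge c_0\exp(-y^2/2v_1)$. The condition $|t-v|<v$ is equivalent to $\mathrm{Re}(1/t)>1/2v$. Hence $\int|\phi_t(y-z)|^2/p_{\theta,\eta}(y)\,dy$ converges locally uniformly on the stated domain. Part (a) follows from the Cauchy–Schwarz inequality.

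For part (b), write $u=u_\psi$, $F=T_\theta\psi$, $D=D(\theta,V,r)$ and $M=\max_D|F|$. The function $u$ is a polynomial with $\partial_tu=\frac12\partial_x^2u$. For $z\in D$ put

$$U(x,s)=u(zx,\alpha+\beta z^2s).$$

Then $\partial_sU=\frac12\beta\partial_x^2U$ and $U(x,x^2)=F(zx)$. For $x\in[-1,1]$, the value $g(zx;\theta)$ is a convex combination of $\alpha$ and $g(z;\theta)$, so $zx\in D$. The maximum principle for the heat equation gives $|U|\le M$ on $\{x^2\le s\le1\}$. The interior gradient estimate then gives $|\partial_xU(0,1)|\le CM$.

Every $t$ on the circle $|t-V|=rV$ equals $g(z;\theta)$ for some $z\in D$, with $\beta|z|^2=|t-\alpha|\ge\alpha$. So $u(0,t)$ and $\partial_xu(0,t)$ are bounded by $CM$ on this circle. Cauchy's estimates and the identity $\partial_x^{2j}u=2^j\partial_t^ju$ give

$$|\partial_x^{2j}u(0,V)|+|\partial_x^{2j+1}u(0,V)|\le CM\,2^jj!\,(rV)^{-j}.$$

The Hermite expansion of $\psi$ is

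$$\psi(y)=\sum_l\frac{V^{l/2}\partial_x^lu(0,V)}{l!}\,\mathrm{He}_l(y/\sqrt V).$$

Cramér's inequality states that $|\mathrm{He}_l(x)|\le1.09\,(l!)^{1/2}e^{x^2/4}$ (Abramowitz and Stegun (1964), formula 22.14.17). Since $4^j(j!)^2\le(2j+1)!$, the series is bounded by $CMe^{y^2/4V}\sum_j(2j+1)^{1/2}r^{-j}$. ∎

We turn to the geometry of $\Omega$. Its real section is $(-b^*,b^*)$, where $g(b^*;\theta)=2v$. With $Z=\{g(z;\theta)-v\}/v$ we have $w^2=(Z+\rho^2)/(1+\rho^2Z)$, an automorphism of the unit disc in $Z$. Since $w$ is odd, it maps $\Omega$ conformally onto the unit disc. It is also holomorphic near $\bar\Omega$.

Let $h$ be continuous on $\bar\Omega$, harmonic in $\Omega\setminus[a,b]$, equal to 0 on $[a,b]$ and equal to 1 on $\partial\Omega$. For $x\in[a,b]$ put

$$B_x(z)=\frac{w(z)-w(x)}{1-w(x)w(z)}.$$

**Lemma 4.** We have $h(-b)=2\kappa$. The function $h$ is strictly decreasing on $[-b,a]$ and strictly increasing on $[b,b^*]$, and

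$$h(-x)-h(x)\le2\kappa-c_0(x-b)^{1/2},\qquad b\le x\le b^*. \tag{6}$$

Moreover, there is a finite positive measure $\nu$ on $[a,b]$ such that

$$h(z)=1+\int\log|B_x(z)|\,\nu(dx). \tag{7}$$

*Proof.* The map $q$ takes $\Omega\setminus[a,b]$ onto the right half-plane slit along $[q_a,q_b]$, and $q(-z)=1/q(z)$. Let $I$ be the integral in the denominator of equation (3). On the slit half-plane consider

$$I^{-1}\,\mathrm{Re}\int_0^q\{(q_a^2-s^2)(q_b^2-s^2)\}^{-1/2}ds.$$

The integrand is imaginary on both sides of the slit. This function is therefore single valued and harmonic, and equals 1 on the slit. It vanishes on the imaginary axis and at infinity, so it equals $1-h$. This proves the value at $-b$ and the monotonicity.

For $x>b$, the derivative of $I\{h(-x)-h(x)\}$ with respect to $q=q(x)$ is

$$\{(q_a^2q^2-1)(q_b^2q^2-1)\}^{-1/2}-\{(q^2-q_a^2)(q^2-q_b^2)\}^{-1/2}.$$

It is negative because $1\le q_a<q_b$. Near $q_b$ it is at most $-c_0(q-q_b)^{-1/2}$. Integration gives inequality (6).

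Finally, $1-h$ is superharmonic on $\Omega$, harmonic off $[a,b]$ and zero on $\partial\Omega$. By the Riesz representation theorem it is the Green potential of a finite positive measure on $[a,b]$ (Ransford (1995), chapter 4). The Green function is $-\log|B_x(z)|$, which gives equation (7). ∎

We use equation (7) to extend $h$ continuously to a neighbourhood of $\bar\Omega$.

### A.3. Proof of theorem 1

Part (a) follows from lemma 1, by sweeping every component onto $\theta'$.

For part (b), let $b$ be the largest support point of $\eta$. The moment-generating function of $Y$ is

$$M(\lambda)=\int\exp\{\lambda x+\lambda^2g(x;\theta)/2\}\,\eta(dx).$$

As $\lambda\to\infty$, $2\lambda^{-2}\log M(\lambda)\to g(b;\theta)$. The corresponding limit is infinite for a latent distribution with unbounded support. Hence $\eta'$ has a largest support point $b'$, and $g(b';\theta')=g(b;\theta)$.

The ratio $M(\lambda)/M(-\lambda)$ is the mean of $e^{2\lambda x}$ under the law proportional to $\exp(-\lambda x+\lambda^2\beta x^2/2)\eta(dx)$. This law converges to the point mass at $b$. Therefore $(2\lambda)^{-1}\log\{M(\lambda)/M(-\lambda)\}\to b$, and so $b'=b$. It follows that

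$$g(x;\theta)-g(x;\theta')=(\beta'-\beta)(b^2-x^2).$$

Suppose that $\beta\ne\beta'$. Label the two pairs $(\theta_1,\eta_1)$ and $(\theta_2,\eta_2)$ so that the first has the larger variance on $[0,b)$. Sweep the first mixture onto $\theta_2$. The resulting latent distribution is compactly supported, so it equals $\eta_2$ and has no negative mass. By lemma 1, $\eta_1$ is then the point mass at $b$. Sweeping leaves this mass in place, so $\eta_2$ is a point mass also. This contradicts the assumption on $\eta$. Hence $\theta=\theta'$, and then $\eta=\eta'$.

For part (c), lemma 3 shows that $T_\theta\psi$ is holomorphic on $\Omega$. It vanishes on an infinite compact subset, and hence identically. By lemma 1, $u_\psi(x,v)=0$ for $|x|<b$. Since $u_\psi(\cdot,v)$ is entire, the two-sided Laplace transform of $\psi\phi_v$ is zero. Thus $\psi=0$ almost everywhere. ∎

### A.4. Proof of theorem 2

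We construct two close mixtures by duality. The combination of duality with complex interpolation is in the spirit of Polyanskiy and Wu (2019).

Fix $\gamma$ with $2\kappa<\gamma<\min(1,2c)$. Write $p=p_{\theta,\eta}$. For real $\psi\in L^2(p)$ put $F=T_\theta\psi$ and $\|F\|_1=\int_a^b|F|$.

*Step 1: an interpolation inequality.* Let $G(z)=\int_a^zF$. For $r<1$ put $\Omega_r=\{z\in\Omega:|w(z)|<r\}$ and $h_r=\min_{\partial\Omega_r}h$. Then $h_r\to1$ as $r\to1$. By lemma 4, we can fix $r$ such that $h<\gamma h_r$ on a complex neighbourhood of $[-b,b]$ that is contained in $\Omega_r$.

We have $|G|\le\|F\|_1$ on $[a,b]$. By lemma 3, both $\|F\|_1$ and $\max_{\bar\Omega_r}|G|$ are at most $C\|\psi\|$. If $F\not\equiv0$, the maximum principle on $\Omega_r\setminus[a,b]$ gives

$$\log|G|\le\log\|F\|_1+\frac h{h_r}\log\frac{C\|\psi\|}{\|F\|_1}.$$

Cauchy's estimate for $G'''$ now gives, for some fixed $s>0$ and all $\psi$,

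$$\max_{|x|\le b+s}|F''(x)|\le C\|F\|_1^{1-\gamma}\|\psi\|^\gamma, \tag{8}$$

where the maximum is over real $x$.

*Step 2: the effect of changing $\theta$.* Let $\theta_\delta$ be $(\alpha+\delta,\beta)$ or $(\alpha,\beta+\delta)$, with $\delta>0$ small. By lemma 1,

$$\Delta(\psi):=\int\psi\,(p_{\theta_\delta,\eta}-p)=\iint\{F(x')-F(x)\}\,Q_\theta\{x,g(x;\theta_\delta);dx'\}\,\eta(dx).$$

The integrals converge absolutely, since all the variances are below $2v$. The inner measure has mean $x$, variance $O(\delta)$ and support in $[-b-s,b+s]$. Apply Taylor's theorem, inequality (8) and the weighted arithmetic–geometric mean inequality. For any fixed $c_1>0$ we obtain

$$|\Delta(\psi)|\le C\delta\|F\|_1^{1-\gamma}\|\psi\|^\gamma\le c_1\|F\|_1+C_1\delta^{1/\gamma}\|\psi\|, \tag{9}$$

where $C_1$ depends on $c_1$ but not on $\delta$ or $\psi$.

*Step 3: the compensating latent distribution.* Regard $\Delta$ as a linear functional on the subspace $\{(T_\theta\psi,\psi)\}$ of $L^1[a,b]\oplus L^2(p)$. By the Hahn–Banach theorem it extends to the whole space with the last bound in expression (9). Thus there are functions $f$ and $R$, with $|f|\le c_1$ on $[a,b]$ and $\|R\|\le C_1\delta^{1/\gamma}$, such that

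$$\Delta(\psi)=\int_a^bf\,T_\theta\psi+\int R\psi p.$$

This says that $p_{\theta_\delta,\eta}=p+p_{\theta,f}+Rp$. Integration shows that $\bar f:=\int_a^bf=-\int Rp$.

Define $\eta_\delta(dx)=(1-\bar f)\eta(dx)+f(x)\,dx$. If $c_1$ is sufficiently small, then $\eta_\delta$ is a probability measure, $\eta_\delta\ge\eta/2$ and $(\theta,\eta_\delta)\in\mathcal N$. Moreover $p_{\theta_\delta,\eta}-p_{\theta,\eta_\delta}=(R+\bar f)p$. Therefore

$$\int\frac{(p_{\theta_\delta,\eta}-p_{\theta,\eta_\delta})^2}{p_{\theta,\eta_\delta}}\le2\|R\|^2\le2C_1^2\delta^{2/\gamma}.$$

Take $\delta=2n^{-c}$. Then $n\delta^{2/\gamma}\to0$, so the total variation distance between the two $n$-fold product laws tends to 0. Both parameter pairs lie in $\mathcal N$ for large $n$. The coefficient of interest differs between them by $2n^{-c}$, and the other coefficient is the same. For any estimator, the two error probabilities therefore sum to at least $1-o(1)$. ∎

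### A.5. Proof of proposition 1

The second mixture may contain components with very large variance. We first show that they can be discarded.

**Lemma 5.** Fix $V>v$ and let $p$ be a density with $p\le C\phi_V$. Let $p'=p_{\theta',\eta'}$, where $(\theta',\eta')\in\Theta\times\mathcal M$, and suppose that $H(p,p')\le\zeta$. Let $\eta''$ be the restriction of $\eta'$ to $\{x:g(x;\theta')\le2v\}$, and put $p''=p_{\theta',\eta''}$. Then, uniformly as $\zeta\to0$,

$$\int e^{y^2/4V}|p(y)-p''(y)|\,dy\le\zeta^{\,2-V/v-o(1)}.$$

*Proof.* Put $\omega(y)=e^{y^2/4V}$ and define $y_0>0$ by $\omega(y_0)=1/\zeta$. We have

$$|p-p'|\le2\sqrt p\,|\sqrt p-\sqrt{p'}|+(\sqrt p-\sqrt{p'})^2,\qquad p'\le2p+2(\sqrt p-\sqrt{p'})^2.$$

These inequalities and $p\le C\phi_V$ give

$$\int_{|y|\le y_0}\omega|p-p'|+\int_{|y|>y_0}\omega p\le\zeta^{1-o(1)},\qquad\int_{y_0-1}^\infty p'\le\zeta^{2-o(1)}. \tag{10}$$

It remains to bound $\int_{|y|\le y_0}\omega(p'-p'')$ and $\int_{|y|>y_0}\omega p''$. Consider a component of $p'$ with mean $x\ge0$ and variance $t$.

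Suppose that $t>2v$, $|y|\le y_0$ and $y'\in[y_0,y_0+1]$. Then $\phi_t(y-x)/\phi_t(y'-x)\le\exp\{(y'^2-y^2)/4v\}$. Hence

$$\omega(y)\phi_t(y-x)\le\zeta^{-V/v-o(1)}\phi_t(y'-x).$$

Integrate over $y$, $y'$ and these components. The second bound in expression (10) then controls the first remaining integral.

Suppose next that $t\le2v$, so that $x$ is bounded. Let $|y|>y_0$ and $y'\in[y_0-1,y_0]$. For small $\zeta$ we have $|y-x|\ge y'-x\ge0$, and therefore

$$\phi_t(y-x)\le\zeta^{-V/v}e^{-(y-x)^2/4v}\phi_t(y'-x).$$

Since $V>v$, the integral $\int\omega(y)e^{-(y-x)^2/4v}dy$ is bounded. Integrating as before controls the second remaining integral. ∎

Suppose that proposition 1 is false. Then there are $(\theta_k,\eta_k)\to(\theta,\eta)$ in $\Theta\times\mathcal M[a,b]$ and $(\theta_k',\eta_k')\in\Theta\times\mathcal M$, with densities $p_k$ and $p_k'$, such that

$$H_k:=H(p_k,p_k')\to0,\qquad\delta_k:=|\theta_k-\theta_k'|>H_k^\gamma.$$

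Pass to a subsequence on which $\theta_k'$ converges and $\eta_k'$ converges vaguely. The mixture kernel tends to 0 uniformly as $x\to\infty$, so the limit pair has density $p_{\theta,\eta}$. In particular, the limit measure has mass 1. By theorem 1, part (b), $\theta_k'\to\theta$ and $\eta_k'\to\eta$ weakly. Thus $\delta_k\to0$. We may also assume that $(\theta_k-\theta_k')/\delta_k$ tends to a unit vector $(e_1,e_2)$.

*Step 1: sweeping onto a common variance function.* Let $\theta_k^\wedge$ be the co-ordinatewise minimum of $\theta_k$ and $\theta_k'$. Let $\eta_k''$ be the restriction of $\eta_k'$ in lemma 5. It is supported on $[0,b^*+o(1)]$. Sweep the mixtures $(\theta_k,\eta_k)$ and $(\theta_k',\eta_k'')$ onto $\theta_k^\wedge$, and call the resulting latent measures $\mu_k$ and $\mu_k''$. By lemma 1 and Chebyshev's inequality, the fraction of any component that moves by more than a fixed distance is $O(\delta_k)$, uniformly.

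With $K$ as in lemma 2, define the continuous function

$$\ell(y)=\int(e_1+e_2x^2)K(x,y)\,\eta(dx),\qquad y>0.$$

Choose $s_0\in(0,b/2)$ such that $e_1+e_2x^2$ has no zero in $(b-s_0,b)$. By the assumption on $\eta$, the function $\ell$ is non-zero and of constant sign on that interval. If the sign is negative, put $S(z)=-1$. Otherwise put $S(z)=-(z+b/2)$. In both cases

$$S(-y)\ell(y)>0\quad(b-s_0<y<b),\qquad S\le0\ \text{ on }[-b/2,\infty). \tag{11}$$

*Step 2: a potential with its peak near $-b$.* For $s>0$ define

$$\Phi(z)=h(z)+s\log\frac{|z+b|}{2b},\qquad A=\max_{[-b,b]}\Phi,\qquad M=\max_{\bar\Omega}\Phi.$$

Then $\Phi\le0$ on $[a,b]$, $\Phi(b)=0$, and $\Phi$ is strictly increasing on $[b,b^*]$. Also $\Phi\le h$ on $[-b,b]$. As $s\to0$, we have $M\to1$ and

$$2\kappa\ge A\ge\Phi(-b+s)=2\kappa+s\log s+O(s).$$

It follows from lemma 4 that the maximizers of $\Phi$ on $[-b,b]$ tend to $-b$. None equals $-b$, where $\Phi=-\infty$. For $b<x\le b^*$, inequality (6) gives

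$$\Phi(-x)-\Phi(x)\le2\kappa+\sup_{u>0}\Big(-c_0\sqrt u+s\log\frac u{2b}\Big)=2\kappa+2s\log s+O(s).$$

This is less than $A$ for small $s$. We can therefore fix $s$ such that the following three statements hold.

- (i) $A>\gamma M$.
- (ii) All maximizers of $\Phi$ on $[-b,b]$ lie in the interior of a compact interval $J\subset(-b,-b+s_0)$.
- (iii) $\max_{[-x,b]}\Phi-\Phi(x)<A$ for $b<x\le b^*$.

Statement (iii) uses the last display and the fact that $\Phi$ is positive and increasing on $(b,b^*]$.

Choose $b_1\in(b,b^*)$ such that $\Phi<A$ on $[-b_1,-b]$. Then

$$A_1:=\sup_{[-b_1,b]\setminus J}\Phi<A.$$

By statements (i) and (iii) and compactness, there is a $\gamma_1\in(\gamma M,A)$ such that

$$\max_{b_1\le x\le b^*}\Big\{\max_{[-x,b]}\Phi-\Phi(x)\Big\}<\gamma_1. \tag{12}$$

Define $L=L_k\to\infty$ by $\delta_k=e^{-\gamma_1L}$. Fix a compact neighbourhood $E$ of $\bar\Omega$, sufficiently small that the $B_x$ are holomorphic near $E$, have no zeros there other than $x$, and $M_1:=\max_E\Phi<\gamma_1/\gamma$.

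*Step 3: the test functions.* Choose finitely many points $x_{k,j}\in[a,b]$ such that the measure with mass $2/L$ at each of them converges weakly to the measure $\nu$ in equation (7). Put

$$f_k(z)=e^L\Big(\frac{z+b}{2b}\Big)^{2\lceil sL/2\rceil}\prod_jB_{x_{k,j}}^2(z),\qquad F_k=Sf_k.$$

The function $f_k$ is non-negative on the real axis. By equation (7),

$$|f_k|^{1/L}\to e^\Phi\ \text{ uniformly on compact subsets of }E\setminus[a,b],$$

$$|f_k|^{1/L}\le e^\Phi+o(1)\ \text{ uniformly on }E. \tag{13}$$

For the second statement, replace $\log|B_x(z)|$ by its maximum with $-N$. This is jointly continuous, so the resulting potentials converge uniformly. Then let $N\to\infty$ and use Dini's theorem.

*Step 4: the integral of $F_k$ is small.* Choose $V>v$ and $r>1$ so close to $v$ and 1 that $(2-V/v)\gamma_1/\gamma>M_1$ and that $D_k=D(\theta_k^\wedge,V,r)$ lies in $E$ for large $k$. For large $k$ we have $p_k\le C\phi_V$, and both swept measures are supported on $D_k$.

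For a polynomial $F=T_{\theta_k^\wedge}\psi$, lemma 1 gives $\int F\,d(\mu_k-\mu_k'')=\int\psi\,(p_k-p_{\theta_k',\eta_k''})$. Apply lemma 3, part (b), and lemma 5 with $\zeta=\delta_k^{1/\gamma}>H_k$. We obtain

$$\Big|\int F\,d(\mu_k-\mu_k'')\Big|\le\delta_k^{(2-V/v)/\gamma-o(1)}\max_{D_k}|F|,$$

where the $o(1)$ term does not depend on $F$. The complement of $D_k$ is connected, so Runge's theorem extends this bound to $F_k$. By inequality (13), $\max_{D_k}|F_k|\le e^{L\{M_1+o(1)\}}$. Hence

$$\int F_k\,d(\mu_k-\mu_k'')\to0. \tag{14}$$

*Step 5: the same integral is large.* First consider a component of $\eta_k''$ at $x>b_1$. After sweeping, at least half of its mass is within $\delta_k^{1/4}$ of $x$, where $F_k\le-e^{L\{\Phi(x)+o(1)\}}$. By expression (11), $F_k$ can be positive only to the left of $-b/2$. The mass that arrives there is $O(\delta_k)$ and lies to the right of $-x-o(1)$. Its contribution is at most

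$$\exp\Big[L\Big\{\max_{[-x,b]}\Phi-\gamma_1+o(1)\Big\}\Big].$$

These estimates are uniform in $x\in(b_1,b^*+o(1)]$. By inequality (12), for large $k$ the integral of $F_k$ against each such swept component is negative.

Let $\mu_k^\circ$ be the part of $\mu_k''$ that comes from $[0,b_1]$. We have shown that

$$\int F_k\,d(\mu_k-\mu_k'')\ge\int F_k\,d(\mu_k-\mu_k^\circ).$$

We split the integral on the right into three parts.

- (a) *The interval $J$.* Both $\eta_k$ and the restriction of $\eta_k'$ to $[0,b_1]$ converge weakly to $\eta$. The two excess variances over $g(x;\theta_k^\wedge)$, divided by $\delta_k$, converge uniformly on $[0,b_1]$. Their limits differ by $e_1+e_2x^2$. By lemma 2 and the joint continuity of $K$, the measure $\mu_k-\mu_k^\circ$ has density $\delta_k\{\ell(y)+o(1)\}$ at $-y$, uniformly for $-y\in J$. By expression (11) and statement (ii), this part is at least $\delta_ke^{L\{A+o(1)\}}$.
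- (b) *The rest of $(-\infty,-b/2)$.* Both measures have mass $O(\delta_k)$ here and are supported to the right of $-b_1-o(1)$. This part is at most $\delta_ke^{L\{A_1+o(1)\}}$ in absolute value.
- (c) *The half-line $[-b/2,\infty)$.* Here $-\int F_k\,d\mu_k^\circ\ge0$. The measure $\mu_k$ is supported to the left of $b+o(1)$ and has mass $O(\delta_k)$ outside any fixed neighbourhood of $[a,b]$. Since $\Phi\le0$ on $[a,b]$, this part is at least $-e^{o(L)}-\delta_ke^{L\{A_1+o(1)\}}$.

Since $A>A_1$ and $A>\gamma_1$, the sum is at least $e^{L\{A-\gamma_1+o(1)\}}$, which tends to infinity. This contradicts expression (14). ∎

### A.6. Proof of theorem 3

We first bound the Hellinger error by the entropy argument of Ghosal and van der Vaart (2001) and Zhang (2009). Put $R=\log n$ and $\zeta_n=n^{-1/2}R^3$.

Every density in the model $\Theta\times\mathcal M$ extends to an entire function with $|p(z)|\le C\exp(C|z|^2)$. By Cauchy's estimates on $|z|=2R$, its $j$th Taylor term is at most $e^{CR^2}2^{-j}$ on $[-R,R]$. To approximate $p$ there to within $n^{-3}/2$, it suffices to keep $O(R^2)$ coefficients and to round each to one of $e^{O(R^2)}$ values. Hence every subset of the model has an $n^{-3}$-net for the supremum norm on $[-R,R]$ that consists of at most $e^{CR^4}$ of its own members.

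Let $p_0$ be the true density, with parameters in $\Theta\times\mathcal M[a,b]$, and let $\hat p=p_{\hat\theta,\hat\eta}$. Take such a net $\{p_j\}$ for the set of densities with $H(p,p_0)\ge\zeta_n$. If all $|Y_i|\le R$ and $H(\hat p,p_0)\ge\zeta_n$, then for some $j$

$$\prod_{i=1}^n\frac{p_j(Y_i)+n^{-3}}{p_0(Y_i)}\ge1.$$

For each $j$,

$$\int_{-R}^R\{(p_j+n^{-3})p_0\}^{1/2}\le1-\zeta_n^2/2+(2Rn^{-3})^{1/2}.$$

Apply Markov's inequality to the square root of the product and sum over $j$. This gives

$$\mathrm{pr}\{H(\hat p,p_0)\ge\zeta_n\}\le n\,\mathrm{pr}(|Y_1|>R)+\exp\{CR^4-R^6/2+o(1)\}.$$

The right-hand side tends to 0 uniformly over $\Theta\times\mathcal M[a,b]$.

Now choose $\gamma>0$ with $2c<\gamma<2\kappa$, and take $\mathcal N$ from proposition 1. With probability tending to 1, uniformly over $(\theta',\eta')\in\mathcal N$, we have $|\hat\theta-\theta'|\le\zeta_n^\gamma\le n^{-c}$. ∎
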